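\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Pois}{\mathrm{Pois}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\allowdisplaybreaks

\title{\textbf{\Large Multinomial Goodness-of-Fit with Arbitrary Weights:\\
Separation Radius and Minimax Optimality of $U$-Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted $U$-statistic is known to give a minimax rate optimal goodness-of-fit test for multinomials if its inverse weights are comparable to a mixture of the null and the uniform distribution. We determine the $\ell_1$ separation radius of this test, up to universal constants, for every choice of positive weights, every null distribution, every sample size and all sufficiently small error probabilities. This yields a necessary and sufficient condition on the weights for global minimax optimality, with the optimal dependence on the type II error. In particular, Zelterman's statistic is minimax rate optimal without truncation. We also show that one $U$-statistic, with weights that depend only on the null, is locally minimax rate optimal at all sample sizes and all small type II errors simultaneously. The main tool is a lower-tail inequality that does not involve the variance under the alternative.
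\end{abstract}

\section{Introduction}

Let $\bX_1,\dots,\bX_n$ be independent draws from a probability vector $\pi$ on $d$ bins, each recorded as a coordinate vector of $\mathbb{R}^d$, and let $Y_j$ be the count of bin $j$. For a known probability vector $\pi_0$, we wish to test
\[
H_0:\pi=\pi_0\quad\text{versus}\quad H_1:\|\pi-\pi_0\|_1\ge\epsilon .
\]
\citet{kim20} studied tests that reject for large values of
\[
U_A=\binom n2^{-1}\sum_{i<k}(\bX_i-\pi_0)^\top A(\bX_k-\pi_0).
\]
Theorem 4.1 of that paper concerns matrices $A=\diag(a_1,\dots,a_d)$ for which $1/a_j$ is within constant factors of $\pi_{0,j}+1/d$. We call these \emph{mixture weights}. The theorem says that the level $\alpha$ test calibrated by Chebyshev's inequality has type II error at most $\zeta$ when
\begin{equation}\label{eq:kim}
\epsilon^2\ge\frac{C\sqrt d}{n}\Big(\frac1{\sqrt\alpha}+\frac1\zeta\Big).
\end{equation}
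For fixed $\alpha$ and $\zeta$, this is the best possible rate in the worst case over $\pi_0$.

This leaves open which other weights are optimal, how the power really depends on $\zeta$, and what a given $U_A$ achieves at a given null. The usual comparison of mean and variance is too crude for these questions. A large weight on a rare bin can make the variance under the alternative arbitrarily large, and mixture weights are designed to prevent this. However, most of that variance comes from the upper tail of $U_A$, whereas the type II error depends on the lower tail. We therefore bound the lower tail directly, from above and from below.

\medskip\noindent\textbf{Main results.} For diagonal $A$ we prove the following.
\begin{enumerate}
\item \emph{Separation radius for all weights (Section~\ref{sec:radius}).} Theorem~\ref{thm:main} gives the radius of the test based on $U_A$, up to universal constants, as a function of $A$, $\pi_0$, $n$, $\zeta$ and the critical value.
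\item \emph{Characterization of global optimality (Section~\ref{sec:global}).} With $\Sigma_0=\diag(\pi_0)-\pi_0\pi_0^\top$, put
\begin{equation}\label{eq:kappa}
\sigma^2=\mathrm{tr}\{(A\Sigma_0)^2\},\qquad H=\sum_ja_j^{-1}-\max_ja_j^{-1},\qquad \kappa=\sigma H .
\end{equation}
For nulls with positive entries, the test attains the global minimax rate at every sample size if and only if $\kappa=O(\sqrt d)$. For all such weights, \eqref{eq:kim} improves to
\begin{equation}\label{eq:new}
\epsilon^2\ge\frac Cn\Big(\sqrt{d/\alpha}+\sqrt{d\log(1/\zeta)}+\log(1/\zeta)\Big),
\end{equation}
and no test has a better worst-case dependence on $\zeta$.
\item \emph{Local optimality without tuning (Section~\ref{sec:local}).} The weights $a_j=\{\pi_{0,j}(1-\pi_{0,j})\}^{-2/3}$, used on all bins with the exact critical value, attain the local minimax rate for every such $\pi_0$, every $n$ and every $\zeta\le1/20$.
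\end{enumerate}

\noindent\textbf{Related work.} The minimax rates themselves are known. The global rate is due to \citet{paninski} and \citet{vv}. Its dependence on the error probabilities was found by \citet{dgpp}, and \citet{kim26} treats unequal errors for the uniform null. For that null, \citet{gupta} and \citet{kipnis} obtain sharp constants. Local rates at fixed error probabilities appear in \citet{vv}, \citet{bw} and \citet{chhor}. The recent preprint of \citet{zhang} determines the local sample complexity at every distance and confidence level, including unequal errors.

The tests in this literature are built to attain the rate. The exponent $2/3$ was introduced by \citet{vv}. They, like \citet{bw} and \citet{chhor}, apply it to a set of bins chosen according to $\epsilon$ or $n$, and treat the light bins by a second test. \citet{dang} compute scores by optimizing Chernoff bounds, and \citet{zhang} uses piecewise linear scores tuned to $n$ and $\epsilon$. Both bound exponential moments bin by bin under Poisson sampling, and our upper bound has the same general form. The weights $1/\pi_{0,j}$ give the statistic of \citet{zelterman}, whose test can be biased \citep{haberman}. Versions of it that discard the light bins are optimal in $\ell_1$ distance \citep{adk} and, with a further test, in Hellinger distance \citep{dkw}. To our knowledge, the two-sided bound for arbitrary weights, the characterization by $\kappa$, and the optimality of the two untruncated statistics are new.

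\medskip\noindent\textbf{Outline.} Section~\ref{sec:stat} fixes notation, and Section~\ref{sec:exp} contains the exponential bounds. The minimax results are in Section~\ref{sec:minimax}, and Section~\ref{sec:summary} discusses their limits. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{The Weighted $U$-statistic}\label{sec:stat}

Throughout, $n,d\ge2$, all $a_j$ are positive, and $\pi_0$ is not a point mass. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $x_\pm=\max(\pm x,0)$. We write $\mP_\pi$ for the law of the sample and $\mP_0=\mP_{\pi_0}$. Set
\[
T=\binom n2U_A,\qquad \lambda_j=n\pi_{0,j},\qquad v_j=\lambda_j(1-\pi_{0,j}),\qquad V=\sum_jv_j,\qquad \delta=n(\pi-\pi_0).
\]
The first lemma splits $T$ over the bins and shows that no bin can make a very negative contribution.

\begin{lemma}\label{lem:basic}
Let $K_j(y)=\binom y2-(n-1)\pi_{0,j}y+\binom n2\pi_{0,j}^2$. The following hold, also when some weights vanish.
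\begin{enumerate}
\item[(i)] $T=\sum_ja_jK_j(Y_j)$, and $K_j(y)$ is unchanged when $(y,\pi_{0,j})$ is replaced by $(n-y,1-\pi_{0,j})$.
\item[(ii)] $K_j(y)\ge-\lambda_jI(y\ge1)$ for all integers $y\ge0$.
\item[(iii)] $\mE_0T=0$, $\Var_0T=\binom n2\sigma^2$, and
$\sum_ja_j^2v_j^2\le n^2\sigma^2\le\min\{4\sum_ja_j^2v_j^2,\ \sum_ja_j^2\lambda_j^2\}$.
\end{enumerate}
\end{lemma}

We reject $H_0$ when $T>t$. Two critical values that give level $\alpha$ are
\[
t^{\rm Ch}_\alpha=\sigma\Big\{\frac1\alpha\binom n2\Big\}^{1/2}\qquad\text{and}\qquad t_\alpha=\min\{t:\mP_0(T>t)\le\alpha\}.
\]
The first is the one used by \citet{kim20}, and the second is the exact one. For $0<\zeta\le1/e$ we put $L=\log(1/\zeta)\ge1$ and define the \emph{separation radius}
\[
\epsilon(A,t,\zeta)=\sup\{\|\pi-\pi_0\|_1:\mP_\pi(T\le t)>\zeta\},\qquad\sup\emptyset=0 .
\]

\section{High-Dimensional Exponential Bounds}\label{sec:exp}

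The bounds in this section hold for a fixed sample size, with no relation between $n$ and $d$.

\subsection{Upper bound}
We remove the dependence between the counts by an inequality of Brascamp--Lieb type. It is the multinomial analogue of an inequality of \citet{cll} for permutations. It follows from a convexity observation of \citet{vontobel} and the entropy duality of \citet{cce}, and we include the short proof.

\begin{lemma}\label{lem:BL}
For positive functions $f_1,\dots,f_d$, we have $\mE_\pi\prod_jf_j(Y_j)\le\prod_j\{\mE_\pi f_j(Y_j)^2\}^{1/2}$.
\end{lemma}

For $s>0$ define $\ell_j=1+v_j+|\delta_j|$ and
\[
z_j(s)=\min\{1,\ sa_jv_j,\ v_j+|\delta_j|+(sa_jv_j-1)_+\},\qquad M(s)=s\sum_ja_jv_jz_j(s).
\]

\begin{theorem}[Lower tail of $U_A$]\label{thm:exp}
For every $\pi$ and every $s>0$,
\[
\log\mE_\pi e^{-sT/2}\le CM(s)-c\sum_j\delta_j^2\min(sa_j,1/\ell_j).
\]
\end{theorem}

Since $M(s)\le s^2n^2\sigma^2$, the positive term is controlled by the \emph{null} variance under every alternative, however large the weights are.

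\subsection{Lower bound}
In the other direction, convexity of $K_j$ allows a comparison with independent counts at no cost. The argument is the coefficient bound of \citet{gurvits}.

\begin{lemma}\label{lem:rev}
Let $g_1,\dots,g_d$ be convex real functions on $\{0,1,\dots\}$. Let $Q_1,\dots,Q_d$ be finitely supported laws on this set whose means add up to $n$. Then
\[
\log\mE_\pi\exp\Big\{-\sum_jg_j(Y_j)\Big\}\ge-\sum_j\big\{\mE_{Q_j}g_j+\KL(Q_j\,\|\,\Pois(n\pi_j))\big\}.
\]
\end{lemma}

\section{Minimax Optimality}\label{sec:minimax}

Our benchmark is the local minimax radius
\[
\epsilon^*(\pi_0)=\inf_\phi\,\sup\{\|\pi-\pi_0\|_1:\mE_\pi(1-\phi)>\zeta\},
\]
where $\phi$ ranges over all level $\alpha$ tests, randomized or not. Let
\[
\Psi=\max\Big\{\sum_jv_jb_j:\ b\in[0,1]^d,\ \sum_jv_j^2b_j^4\le L\Big\}.
\]
This is a variant of the functional of \citet{vv} and of the hiding capacity of \citet{zhang}. The next bound is a version of their lower bounds, which we prove in the form that we need.

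\begin{proposition}\label{prop:all}
If $\alpha\le1/2$ and $\zeta\le1/20$, then $\epsilon^*(\pi_0)\ge c\min\{1,(L+\sqrt{LV}+\Psi)/n\}$.
\end{proposition}

\subsection{Separation radius for arbitrary weights}\label{sec:radius}
Put $d_L=\min(d,\sqrt{dL})$. For $r\ge0$ and $t\in\mathbb R$ define
\begin{align}
D(r)&=\max\Big\{\sum_ja_jv_jz_j:\ z\in[0,1]^d,\ \|z\|_2^2\le L,\ \sum_j(z_j-v_j)_+\le r\Big\},\label{eq:D}\\
\rho(t)&=\sup\Big\{\|x\|_1:\ x_j\ge-\lambda_j\ \text{for all }j,\ \ -d_L\le\sum_jx_j\le0,\ \ x^\top Ax\le t_++D(\|x\|_1)\Big\},\label{eq:rho}
\end{align}
and
\[
\bar\epsilon(t)=\min\Big\{1,\ \frac{L+\sqrt{LV}+\rho(t)}n\Big\}.
\]
Informally, $D(r)$ measures the testing bias. Bin $j$ lowers $T$ by about $a_jv_jz_j$ if its count is underdispersed, and this costs about $z_j^2$ in log-probability. If $z_j>v_j$, the alternative must also move mass into that bin, and $r$ is the budget for such moves. The vector $x$ is a change of the expected counts whose signal $x^\top Ax$ is masked by the bias and the critical value. Up to $d_L$ observations can be spread over the bins without creating a signal.

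\begin{theorem}[Separation radius of $U_A$]\label{thm:main}
There are universal constants $c_0,c,C>0$ such that the following hold for all $n$, $d$, $\pi_0$, diagonal $A$ and $t\in\mathbb R$.
\begin{enumerate}
\item[(a)] If $\zeta\le1/e$, then $\epsilon(A,t,\zeta)\le C\bar\epsilon(t)$.
\item[(b)] Suppose that $\mP_0(T>t)$ is at most $1/2$, and at most $c_0$ if $t<0$. If $\zeta\le c_0$, then $\epsilon(A,t,\zeta)\ge c\,\bar\epsilon(t)$.
\end{enumerate}
\end{theorem}

At a fixed level, the radius of the exactly calibrated test can be found without computing the null quantile.

\begin{corollary}[Exact critical value]\label{cor:exact}
For $0<\alpha<1$ and $\zeta\le1/e$, we have $\epsilon(A,t_\alpha,\zeta)\le C\alpha^{-1/2}\bar\epsilon(0)$. If $\alpha,\zeta\le c_0$, then also $\epsilon(A,t_\alpha,\zeta)\ge c\,\bar\epsilon(0)$.
\end{corollary}

\subsection{Global minimax optimality}\label{sec:global}
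Recall $\kappa$ from \eqref{eq:kappa}. It depends neither on $n$ nor on the scale of $A$.

\begin{theorem}[Characterization of the optimal weights]\label{thm:global}
\leavevmode
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, $\zeta\le1/e$ and every $n$,
\[
n\,\epsilon(A,t^{\rm Ch}_\alpha,\zeta)^2\le C\big\{\kappa(\alpha^{-1/2}+\sqrt L)+\sqrt{dL}+L\big\}.
\]
\item[(b)] Fix $A$, $\zeta\le c_0$ and a null with positive entries. For any critical values $t^{(n)}$ that satisfy the size condition of Theorem~\ref{thm:main}(b),
\[
\liminf_{n\to\infty}n\,\epsilon(A,t^{(n)},\zeta)^2\ge c\kappa .
\]
\end{enumerate}
Thus, for fixed $\alpha,\zeta\le c_0$, a family of pairs $(A,\pi_0)$ with positive nulls admits level $\alpha$ critical values giving radius $O(d^{1/4}/\sqrt n)$ for all $n$ if and only if $\kappa=O(\sqrt d)$ over the family.
\end{theorem}

\begin{remark}
For the uniform null, $V\ge n/2$, and a constant vector $b$ gives $\Psi\ge\min\{V,(dL)^{1/4}\sqrt V\}$. Proposition~\ref{prop:all} then yields $\epsilon^*(\pi_0)^2\ge c\min\{1,(\sqrt{dL}+L)/n\}$. Hence the dependence on $\zeta$ in \eqref{eq:new} is optimal.
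\end{remark}

\begin{example}[Mixture weights]
If $C_1(\pi_{0,j}+1/d)\le1/a_j\le C_2(\pi_{0,j}+1/d)$, then $\sigma\le\sqrt d/C_1$ and $H\le2C_2$. So the test of \citet{kim20}, unchanged, satisfies \eqref{eq:new} with a constant depending only on $C_2/C_1$.
\end{example}

\begin{example}[Power weights]
The weights $a_j=\pi_{0,j}^{-\gamma}$ are globally optimal over all positive nulls if and only if $1/2\le\gamma\le1$. In that range, Jensen's inequality gives
\[
\kappa\le\Big(\sum_j\pi_{0,j}^{2-2\gamma}\Big)^{1/2}\sum_j\pi_{0,j}^\gamma\le d^{\gamma-1/2}d^{1-\gamma}=\sqrt d .
\]
For $\gamma<1/2$, take one bin of mass $1/2$ and $d-1$ equal bins. Then $\sigma$ is bounded below and $H$ is of order $d^{1-\gamma}$. For $\gamma>1$, take $d=3$ and $\pi_0=(\frac{1-h}2,\frac{1-h}2,h)$. Then $\kappa\to\infty$ as $h\to0$.
\end{example}

The endpoint $\gamma=1$ is Zelterman's statistic, for which we can say more. Let $h^2(\pi,\pi_0)=\sum_j(\sqrt{\pi_j}-\sqrt{\pi_{0,j}})^2$, so that $\|\pi-\pi_0\|_1\le2h(\pi,\pi_0)$.

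\begin{corollary}[Zelterman's statistic]\label{cor:zel}
Let $\pi_0$ have positive entries and let $a_j=1/\pi_{0,j}$.
\begin{enumerate}
\item[(a)] If $nh^2(\pi,\pi_0)\ge C(\sqrt{d/\alpha}+\sqrt{dL}+L)$, then $\mP_\pi(T\le t^{\rm Ch}_\alpha)\le\zeta$.
\item[(b)] If $\max_j\pi_{0,j}\le1/2$, then under the conditions of Theorem~\ref{thm:main}(b),
$\epsilon(A,t,\zeta)^2\ge c\min\{1,(\sqrt{dL}+L)/n\}$.
\end{enumerate}
\end{corollary}

So this statistic attains the worst-case rate, even in Hellinger distance, but it does no better than that rate at any null covered by (b).

\subsection{Local minimax optimality}\label{sec:local}
A smaller exponent makes the test adapt to the null.

\begin{theorem}[Local minimax optimality]\label{thm:local}
Let $\pi_0$ have positive entries, and let $A_*$ have the weights $a_j=\{\pi_{0,j}(1-\pi_{0,j})\}^{-2/3}$. For all $n\ge2$, $\alpha\le1/2$ and $\zeta\le1/20$,
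\[
\epsilon(A_*,t_\alpha,\zeta)\le\frac C{\sqrt\alpha}\min\Big\{1,\frac{L+\sqrt{LV}+\Psi}n\Big\}\le\frac{C'}{\sqrt\alpha}\,\epsilon^*(\pi_0),
\]
where $C$ and $C'$ are universal.
\end{theorem}

The kernel does not depend on $n$, and the test does not depend on $\epsilon$ or $\zeta$. H\"older's inequality gives $\Psi\le L^{1/4}(\sum_jv_j^{2/3})^{3/4}$. For fixed $\alpha$ and $\zeta$, the radius is therefore $O(n^{-1/2})$ whenever $\sum_j\pi_{0,j}^{2/3}$ is bounded. This is the case in both examples below, where we compare with other weights through Theorem~\ref{thm:global}(b).

\begin{example}[Power-law null]
Let $\pi_{0,j}\propto j^{-2}$. The number of bins with $\pi_{0,j}\ge1/d$ is of order $\sqrt d$, so mixture weights have $\kappa$ at least of order $d^{1/4}$. For large $n$, their radius exceeds that of $A_*$ by a factor of order at least $d^{1/8}$, even with exact calibration.
\end{example}

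\begin{example}[Other exponents]
Take $N^2$ bins of mass $N^{-3}$ and two bins that share the remaining mass equally. For the weights $\{\pi_{0,j}(1-\pi_{0,j})\}^{-\gamma}$, the quantities $\sigma$ and $H$ are of orders $1+N^{3\gamma-2}$ and $1+N^{2-3\gamma}$. Hence $\kappa$ is of order $N^{|3\gamma-2|}$, and Theorem~\ref{thm:local} fails for every $\gamma\ne2/3$.
\end{example}

\section{Summary and Discussion}\label{sec:summary}
We found the separation radius of every diagonally weighted $U$-statistic, characterized the globally optimal weights, and gave fixed weights that are locally optimal. The constants, including $c_0$, are not optimized. Our comparisons allow a constant factor in the distance, which is weaker than comparing sample sizes at the same distance as in \citet{zhang}. Optimality among all tests is claimed only at a fixed level $\alpha$, since the critical value at very small levels depends on the heavy upper tail of $U_A$. By Theorem~\ref{thm:local}, non-diagonal matrices cannot improve the rate at a fixed level. We do not know how to characterize those that attain it.

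\appendix
\section{Proofs}\label{sec:proofs}

We use the Gibbs inequality $\log\mE_Pe^f\ge\mE_Qf-\KL(Q\|P)$, which is an equality for $Q\propto e^fP$. We also use the \emph{greedy split}: nonnegative numbers can be divided into two groups whose sums differ by at most the largest number.

The function $D$ is positive and nondecreasing. Since $(\gamma z-v)_+\le\gamma(z-v)_+$ for $0\le\gamma\le1$,
\begin{equation}\label{eq:scale}
D(\gamma r)\ge\gamma D(r)\qquad(0\le\gamma\le1).
\end{equation}
The vector $z(s)$ of Section~\ref{sec:exp} satisfies
\begin{equation}\label{eq:zs}
\|z(s)\|_2^2\le M(s),\qquad\sum_j(z_j(s)-v_j)_+\le\|\delta\|_1+M(s).
\end{equation}
The first bound holds because $z_j(s)\le sa_jv_j$. For the second, $z_j(s)-v_j\le|\delta_j|$ if $sa_jv_j\le1$, and $z_j(s)\le sa_jv_jz_j(s)$ otherwise.

\subsection{Proof of Lemma~\ref{lem:basic}}
Part (i) follows from $K_j(Y_j)=\sum_{i<k}(X_{i,j}-\pi_{0,j})(X_{k,j}-\pi_{0,j})$. For (ii), note that $K_j(0)\ge0$ and that, with $\lambda'=(n-1)\pi_{0,j}\le\lambda_j$,
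\[
2K_j(y)\ge y(y-1)-2\lambda'y+\lambda'^2=(y-1-\lambda')^2+(y-1)-2\lambda'.
\]
Under the null, the $\binom n2$ terms of $T$ are centered and uncorrelated, each with variance $\sigma^2=\|A^{1/2}\Sigma_0A^{1/2}\|_F^2$. Keeping only the diagonal entries gives the lower bound in (iii). The upper bounds follow from $\Sigma_0\preceq\diag(\pi_0)$ and $\Sigma_0\preceq2\,\diag(v)/n$. The latter holds by diagonal dominance.\qed

\subsection{Proof of Lemma~\ref{lem:BL}}
We may drop the bins with $\pi_j=0$ and assume that at least two remain. Let $u$ be a positive probability vector and let $\sum_jh_j=0$. We claim that
\begin{equation}\label{eq:hess}
\sum_jh_j^2\frac{1-2u_j}{u_j(1-u_j)}\ge0 .
\end{equation}
This is clear if all $u_j\le1/2$. Otherwise let $u_1=1-m>1/2$, so that $u_j\le m$ for $j\ge2$. The terms with $j\ge2$ then add up to at least
\[
\frac{1-2m}{1-m}\sum_{j\ge2}\frac{h_j^2}{u_j}\ge\frac{1-2m}{1-m}\cdot\frac{h_1^2}m,
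\]
which is minus the first term. This proves \eqref{eq:hess}.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The left side of \eqref{eq:hess} is the second derivative of $u\mapsto2\KL(u\|\pi)-\sum_j\mathrm{kl}(u_j,\pi_j)$ in direction $h$. This function and its derivatives along the simplex vanish at $\pi$, so it is nonnegative.

Let $n=1$, and let $u$ be $\pi$ tilted by $\prod_jf_j$. The Gibbs inequality and its equality case give
\[
\log\mE_\pi\prod_jf_j=\sum_j\mE_u\log f_j-\KL(u\|\pi)\le\frac12\sum_j\{\mE_u\log f_j^2-\mathrm{kl}(u_j,\pi_j)\}\le\frac12\sum_j\log\mE_\pi f_j^2 .
\]
For general $n$, apply this to $\bX_n$ given the other observations. That replaces $f_j(y)$ by $\{\mE f_j(y+X_{n,j})^2\}^{1/2}$, evaluated at the $j$th count of the first $n-1$ observations. Induction completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:exp}}
By Lemma~\ref{lem:BL}, $\log\mE e^{-sT/2}\le\frac12\sum_j\log\mE e^{-sa_jK_j(Y_j)}$. Fix a bin, drop its index, and put $\theta=sa_j$, $z=z_j(s)$ and $\mu=n\pi_j$. It suffices to prove
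\begin{equation}\label{eq:one}
\log\mE e^{-\theta K}\le C\theta vz-c\,\delta^2\min(\theta,1/\ell).
\end{equation}
The reflection in Lemma~\ref{lem:basic}(i) preserves $v$ and $|\delta|$, so we may assume $\pi_{0,j}\le1/2$. Then $\lambda\le2v$ and $\mu\le2v+|\delta|\le2\ell$. Let $\theta_0=1/(48\ell)$.

\medskip\noindent\textbf{Part (i): $\theta\le\theta_0$.} Let $\tilde K$ be defined like $K$, with $\pi_j$ in place of $\pi_{0,j}$. Then
\[
K=\frac{n-1}{2n}\delta^2+\frac{n-1}n\delta(Y-\mu)+\tilde K,\qquad\tilde K\ge-\mu,\quad\mE\tilde K=0,\quad\mE\tilde K^2\le\mu^2/2 .
\]
We have $2\theta\mu\le1$ and $2\theta|\delta|\le1$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to $-2\theta\tilde K$ and to each Bernoulli summand of the linear term. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:small}
\log\mE e^{-\theta K}\le-\frac{\theta\delta^2}4+2\theta^2\delta^2\mu+\theta^2\mu^2
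\le8\theta^2v^2-\theta\delta^2\Big(\frac14-6\theta\ell\Big)\le8\theta^2v^2-\frac{\theta\delta^2}8 .
\end{equation}
Here $z=\theta v$, so \eqref{eq:one} holds.

\medskip\noindent\textbf{Part (ii): $\theta>\theta_0$.} Put $z'=\min\{1,v+|\delta|+(\theta v-1)_+\}$, so that $z=\min(\theta v,z')$. We first show that
\begin{equation}\label{eq:large}
\log\mE e^{-\theta K}\le C\theta vz'-\theta_0\delta^2/8 .
\end{equation}
If $z'=1$, this follows from $e^{-\theta K}\le e^{\theta\lambda}e^{-\theta_0K}$, from \eqref{eq:small} at $\theta_0$, and from $8\theta_0^2v^2\le\theta v$. If $z'<1$, then $\theta\lambda\le4$ and $v+|\delta|\le z'$. By Lemma~\ref{lem:basic}(ii),
\[
e^{-\theta K}\le e^{-\theta_0K}+(e^{\theta\lambda}-1)I(Y\ge1).
\]
Since $\mP(Y\ge1)\le\mu\le2z'$, we get $\mE e^{-\theta K}\le e^x+C\theta vz'$ with $x=8\theta_0^2v^2-\theta_0\delta^2/8\ge-1$. Taking logarithms and using $8\theta_0^2v^2\le\theta vz'$ gives \eqref{eq:large}.

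If $z=z'$, then \eqref{eq:large} implies \eqref{eq:one}. Otherwise $z=\theta v<1$, and
\[
z'=\min(1,v+|\delta|)\le2(v+|\delta|)/\ell\le96(\theta v+\theta_0|\delta|).
\]
By the arithmetic--geometric mean inequality, the first term of \eqref{eq:large} is then at most $C\theta^2v^2+\theta_0\delta^2/16$. Again \eqref{eq:one} follows.\qed

\subsection{Proof of Lemma~\ref{lem:rev}}
If $\pi_j=0$, the claim is trivial unless $Q_j$ is the point mass at zero, and then bin $j$ can be removed. So let all $\pi_j>0$. Write $b_k$ for the value of $\mE_\pi\exp\{-\sum_jg_j(Y_j)\}$ at sample size $k$.

\citet{walkup} proved that the binomial convolution $\sum_i\binom ki\beta_i\beta'_{k-i}$ of two positive log-concave sequences is log-concave. The sequence $(b_k)$ is the binomial convolution of the $d$ log-concave sequences $y\mapsto\pi_j^ye^{-g_j(y)}$. Hence $b_k\le b_n\omega^{k-n}$ for all $k$, where $\omega=b_{n+1}/b_n$. With $N_j\sim\Pois(n\pi_j)$,
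\begin{align*}
b_n\omega^{-n}e^n&\ge\sum_kb_k\frac{(n/\omega)^k}{k!}=e^n\prod_j\mE\big[e^{-g_j(N_j)}\omega^{-N_j}\big]\\
&\ge e^n\omega^{-n}\exp\Big[-\sum_j\big\{\mE_{Q_j}g_j+\KL(Q_j\|\Pois(n\pi_j))\big\}\Big].
\end{align*}
The last step uses the Gibbs inequality and the condition on the means.\qed

\subsection{Proof of Proposition~\ref{prop:all}}
Let $\bar\mP$ be a mixture of laws $\mP_\pi$ with $\KL(\mP_0\|\bar\mP)\le L/4$. Suppose a test of size at most $1/2$ accepts with probability $\beta$ under $\bar\mP$. Data processing gives $\frac12\log(1/\beta)-\log2\le L/4$, and so $\beta>\zeta$ because $L>4\log2$. It therefore suffices to construct such mixtures from alternatives that are far enough from $\pi_0$.

\medskip\noindent\textbf{Part (i): the term $L+\sqrt{LV}$.} The greedy split gives a set $S$ whose mass $u=\pi_0(S)$ satisfies
\[
V/(4n)\le(1-\max_j\pi_{0,j})/2\le u\le1/2 .
\]
For $h\le1/2$, let $\pi=(1-h)\pi_0+h\pi_0(\cdot\mid S)$. Then $\|\pi-\pi_0\|_1\ge h$. Bounding $\KL(\pi_0\|\pi)$ by $-\log(1-h)$ and by the chi-squared divergence shows that it is at most $\min(2h,2h^2/u)$. So we may take $h=\min\{1/2,\max(L/(8n),\sqrt{uL/(8n)})\}$.

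\medskip\noindent\textbf{Part (ii): the term $\Psi$.} We use random signs on pairs of bins, as in \citet{paninski}. Order the bins by decreasing $\pi_{0,j}$ and let $b$ attain $\Psi$. By Part (i) we may assume $\Psi\ge2\sqrt{LV}$. Since $v_1b_1\le L^{1/4}\sqrt{v_1}\le\Psi/2$, there is a set $J$ of indices $j\ge2$, all of the same parity and with $v_j>0$, such that $\sum_Jv_jb_j\ge\Psi/4$. Independently for $j\in J$, move mass $\pm v_jb_j/(4n)$ from bin $j-1$ to bin $j$, with a fair sign. Every resulting $\pi$ has $\|\delta\|_1\ge\Psi/8$.

The likelihood ratio of this mixture is $\prod_J\Lambda_j$, where
\[
\Lambda_j=\frac12\sum_\pm(1\pm\omega_j)^{Y_j}(1\mp\omega_j')^{Y_{j-1}},\qquad\omega_j=\frac{v_jb_j}{4\lambda_j},\qquad\omega_j'=\frac{v_jb_j}{4\lambda_{j-1}}.
\]
Fix $j$, and put $W=\omega_j^2Y_j+\omega_j'^2Y_{j-1}$ and $m_j=\mE_0W\le v_jb_j^2/8$. Since $\omega_j'\le\omega_j\le1/4$, the arithmetic--geometric mean inequality gives $-\log\Lambda_j\le W$. If $m_j\ge1$, this shows that $-\mE_0\log\Lambda_j\le m_j^2$. If $m_j<1$, we use
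\[
-\log\Lambda_j\le1-\Lambda_j+4(\Lambda_j-1)^2+WI(W>1).
\]
This follows from Taylor's formula if $\Lambda_j\ge1/e$, and from $1<-\log\Lambda_j\le W$ otherwise. We have $\mE_0\Lambda_j=1$ and
\[
\mE_0\Lambda_j^2=\frac12\sum_\pm(1\pm m_j/n)^n\le\cosh m_j\le1+m_j^2 .
\]
Also, $W$ is a sum of $n$ independent terms $W_i\in[0,1/2]$. Hence $WI(W>1)\le2\sum_{i\ne k}W_iW_k$, whose mean is at most $2m_j^2$. In both cases $-\mE_0\log\Lambda_j\le6m_j^2$, and so $\KL(\mP_0\|\bar\mP)\le6L/64\le L/4$.\qed

\subsection{The null distribution of $U_A$}
The next lemma will bound the critical value from both sides.

\begin{lemma}\label{lem:null}
Let $\Gamma\ge1$ and $r\ge(\Gamma-1)\Psi$. Then
\[
\mE_0T_-=\mE_0T_+\le\big\{8/\Gamma+\Gamma\sqrt{2\mP_0(T>0)}\big\}D(r).
\]
\end{lemma}

\begin{proof}
The equality holds because $\mE_0T=0$. Write $D=D(r)$ and $J=\{j:a_j>\Gamma^2D\}$. Let $v_J$ be $v$ with the entries outside $J$ set to zero.

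If $\|v_J\|_2>1/\Gamma$, then $z=v_J/(\Gamma\|v_J\|_2)\le v$ is feasible in \eqref{eq:D} and has value greater than $D$, which is impossible. Thus $\|v_J\|_2\le1/\Gamma$, and so $\sum_Jv_j\le\Psi$. It follows that $z=\Gamma v_J$ is feasible, which gives $\sum_Ja_jv_j^2\le D/\Gamma$. By Lemma~\ref{lem:basic}(i) and (ii), $\mE_0|K_j|=2\mE_0(K_j)_-\le8v_j^2$. Hence $\mE_0|\sum_Ja_jK_j|\le8D/\Gamma$.

Let $N^2=\sum_{j\notin J}a_j^2v_j^2$. The vector with entries $a_jv_j/\max(N,\Gamma^2D)\le v_j$ outside $J$, and zero on $J$, is feasible. So $N^2\le D\max(N,\Gamma^2D)$, which gives $N\le\Gamma D$. By Lemma~\ref{lem:basic}(iii), $\sum_{j\notin J}a_jK_j$ has second moment at most $2\Gamma^2D^2$. Now write $T_+=TI(T>0)$ and apply the Cauchy--Schwarz inequality to the part of $T$ outside $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Replacing $t$ by $t_+$ does not decrease the radius, so let $t\ge0$. Suppose that $\mP_\pi(T\le t)>e^{-L}$, and put $r=\|\delta\|_1$. Since $r\le2n$, it suffices to show that $r\le C\rho(t)$ whenever $r\ge C_1(L+\sqrt{LV})$, where $C_1\ge1$ is a large universal constant.

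The function $s\mapsto st+M(s)$ increases continuously from $0$ to $\infty$. Choose $s$ at which it equals $L$. By \eqref{eq:zs}, $z(s)$ is feasible for $D(2r)$, so
\begin{equation}\label{eq:Ls}
L/s=t+\sum_ja_jv_jz_j(s)\le t+D(2r).
\end{equation}
Markov's inequality gives $e^{-L}<e^{st/2}\mE_\pi e^{-sT/2}$. By Theorem~\ref{thm:exp},
\begin{equation}\label{eq:sig}
\sum_j\delta_j^2\min(sa_j,1/\ell_j)\le CL .
\end{equation}
We divide the bins into three classes.

The class $J_1$ consists of the bins with $sa_j\ell_j\le1$, together with those for which $sa_j\ell_j>1$, $\ell_j\le2$ and $|\delta_j|\le2v_j$. Over the first kind, $\sum a_j\delta_j^2\le CL/s$ by \eqref{eq:sig}. For the second kind, $z_j(s)\ge v_j/2$, and so $a_j\delta_j^2\le8a_jv_jz_j(s)$. By \eqref{eq:Ls},
\begin{equation}\label{eq:J1}
\sum_{J_1}a_j\delta_j^2\le C\{t+D(2r)\}.
\end{equation}

The class $J_2$ consists of the remaining bins with $\ell_j>2$ or $\pi_{0,j}>1/2$. Over those with $\ell_j>2$, \eqref{eq:sig} gives $\sum\delta_j^2/(v_j+|\delta_j|)\le CL$. By the Cauchy--Schwarz inequality, $(\sum|\delta_j|)^2\le CL(V+\sum|\delta_j|)$ over these bins. At most one other bin is in $J_2$, and it has $|\delta_j|\le1$. Thus $\sum_{J_2}|\delta_j|\le C(L+\sqrt{LV})\le r/4$ if $C_1$ is large.

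Every bin in the last class $J_3$ has $\ell_j\le2$ and $|\delta_j|>2v_j\ge\lambda_j$, so $0<\delta_j\le1$. Also $\sum_{J_3}\delta_j^2\le CL$ by \eqref{eq:sig}. Hence $\sum_{J_3}\delta_j\le C_2d_L$ for a universal $C_2\ge1$.

The positive and negative parts of $\delta$ each have mass $r/2$. Therefore
\[
\sum_{J_1}(\delta_j)_-\ge r/4,\qquad\sum_{J_1}(\delta_j)_+\ge r/4-C_2d_L .
\]
For $0<\gamma\le1/C_2$, we can thus shrink the coordinates of $\delta$ to obtain a vector $x$, supported on $J_1$, with
\[
|x_j|\le\gamma|\delta_j|,\qquad\sum_j(x_j)_-=\gamma r/4,\qquad\sum_j(x_j)_+=(\gamma r/4-d_L)_+ .
\]
This vector satisfies the linear constraints in \eqref{eq:rho}. If $\gamma$ is a small universal constant, then \eqref{eq:J1} and \eqref{eq:scale} give
\[
x^\top Ax\le C\gamma^2\{t+D(2r)\}\le t+\frac\gamma8D(2r)\le t+D(\|x\|_1).
\]
So $x$ is feasible, and $\gamma r/4\le\rho(t)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
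We choose universal constants in this order: a small $\eta>0$, a large $\Gamma\ge2$, and a small $c_0\le1/20$. In this proof, the constants $c$ and $C$ do not depend on these three choices.

If $\rho(t)\le2\Gamma(L+\Psi)$, the claim follows from Proposition~\ref{prop:all}. Otherwise take $x$ feasible in \eqref{eq:rho} with $r=\|x\|_1\ge\rho(t)/2\ge\Gamma(L+\Psi)$. Let $z$ attain $D=D(r)$, and put $B=t_++D$. We shall find $\pi$ with $\|\delta\|_1\ge\eta r/4$ and $\mP_\pi(T\le t)>\zeta$. Together with Proposition~\ref{prop:all}, this proves the claim.

\medskip\noindent\textbf{Part (i): the alternative.} Put $X_\pm=\sum_j(x_j)_\pm$. Then $r/2\le X_-\le\min(r,n)$ and $0\le X_--X_+\le d_L$. Let $F$ consist of the $\lfloor d/2\rfloor$ bins with the smallest $(x_j)_-$, and let $S=\{j:\eta z_j>2\lambda_j\}$. Define
\[
f_j=\frac{\eta(X_--X_+)}{|F|}I(j\in F),\qquad g_j=\frac{\eta z_j}4I(j\in S),\qquad y_j=f_j+g_j .
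\]
Then $f_j\le3\eta$ and $\|f\|_2^2\le3\eta^2L$. On $S$ we have $z_j\le2(z_j-v_j)_+$, so $\sum_jg_j\le\eta r/2\le\eta X_-$. Put
\[
\beta=\eta+\sum_jg_j/X_-\in[\eta,2\eta],\qquad\xi_j=\eta(x_j)_+-\beta(x_j)_-,\qquad\delta_j=\xi_j+y_j,\qquad\mu_j=\lambda_j+\delta_j .
\]
The $\delta_j$ sum to zero and $\xi_j\ge-\lambda_j/4$, so $\pi=\mu/n$ is a probability vector.

For $j\notin F$ we have $|\delta_j|\ge\eta(x_j)_-$. This is clear outside $S$, while on $S$ we have $\delta_j\ge\lambda_j/2-\lambda_j/4$ and $(x_j)_-\le\lambda_j$. The bins outside $F$ carry at least half of $X_-$. Hence
\begin{equation}\label{eq:dist}
\eta r/4\le\|\delta\|_1\le2\beta X_-\le4\eta\min(r,n).
\end{equation}
Finally, let $u_j=4f_j+\eta z_j$ on $S$ and $u_j=4f_j+\eta z_j/2$ outside $S$. Then
\begin{equation}\label{eq:u}
4y_j\le u_j\le\lambda_j+4y_j,\qquad\eta z_j/2\le u_j\le13\eta,\qquad\|u\|_2^2\le C\eta^2L .
\end{equation}

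\medskip\noindent\textbf{Part (ii): underdispersed counts.} We show that for every $s>0$,
\begin{equation}\label{eq:lap}
\log\mE_\pi e^{-sT}\ge-s\sum_ja_j\big(\xi_j^2-v_ju_j/8\big)-C\eta^2L-C .
\end{equation}
For $m>0$ and $0<b<1$, let $Q(m,b)$ be the law of a sum of independent Bernoulli variables, of which $\lfloor m/b\rfloor$ have mean $b$ and one has mean $m-b\lfloor m/b\rfloor$. Theorem 1 of \citet{khj} states that a sum of independent Bernoulli variables with means $p_i$ and total mean $m$ has divergence at most $m^{-1}\sum_ip_i^3/(1-p_i)$ from $\Pois(m)$. Thus
\begin{equation}\label{eq:khj}
\KL(Q(m,b)\,\|\,\Pois(m))\le b^2/(1-b).
\end{equation}
The second factorial moment of $Q(m,b)$ is $m^2-\sum_ip_i^2$. It is zero if $m\le b$. If $m>b$, it is at most $m^2-\frac34mb$, because $\sum_ip_i^2\ge mb-b^2/4$.

For a bin with $\pi_{0,j}\le1/2$, take $Q_j=Q(\mu_j,b_j)$ with $b_j=\frac43(u_j+\pi_j)$, or the point mass at zero if $\mu_j=0$. By \eqref{eq:dist} and \eqref{eq:u}, $b_j\le0.9$. The divergences \eqref{eq:khj} of these bins therefore add up to at most $C\eta^2L+C$. The second factorial moment of $Q_j$ is at most $(1-1/n)\mu_j(\mu_j-u_j)_+$, so
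\[
2\mE_{Q_j}K_j\le(1-1/n)\big\{\mu_j(\mu_j-u_j)_+-2\lambda_j\mu_j+\lambda_j^2\big\}.
\]
We bound the braces using \eqref{eq:u} and $\mu_j\ge\frac34\lambda_j+y_j$. If $\mu_j\ge u_j$, they equal
\[
\delta_j^2-\mu_ju_j\le2\xi_j^2+u_j^2/8-\mu_ju_j\le2\xi_j^2-\lambda_ju_j/2 .
\]
If $\mu_j<u_j$, they equal $\lambda_j(\lambda_j-2\mu_j)\le-\lambda_j(\lambda_j+4y_j)/2\le-\lambda_ju_j/2$. In both cases
\begin{equation}\label{eq:EK}
\mE_{Q_j}K_j\le\xi_j^2-v_ju_j/8 .
\end{equation}
If all $\pi_{0,j}\le1/2$, then \eqref{eq:lap} follows from Lemma~\ref{lem:rev} applied to the functions $sa_jK_j$.

Suppose instead that $\pi_{0,1}>1/2$, and put $m=n-\mu_1$. Then $\frac34v_1\le\frac34(n-\lambda_1)\le m\le0.6n$. Moreover $\|\delta\|_1\le2(m+n-\lambda_1)\le5m$. Since $r\ge L$, \eqref{eq:dist} gives $m\ge4$ if $c_0$ is small. Let $n'=\min(n,\lceil2m\rceil)$. For all $k$,
\begin{equation}\label{eq:bin}
\mP\{\mathrm{Bin}(n',m/n')=k\}\le C\,\mP\{\mathrm{Bin}(n,m/n)=k\}.
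\end{equation}
To see this, let $n'<n$. From $k$ to $k+1$, the ratio of the first probability to the second is multiplied by $(n'-k)(n-m)/\{(n-k)(n'-m)\}$. It is therefore largest at $k=\lceil m\rceil$. There both probabilities are of order $m^{-1/2}$ by Stirling's formula, since $4\le m\le n'/2$.

Let $Y'$ be multinomial with $n'$ trials and means $(n'-m,\mu_2,\dots,\mu_d)$. Given their total, the counts of bins $2,\dots,d$ have the same law under $Y$ and $Y'$. By \eqref{eq:bin},
\[
\mE_\pi e^{-sT}\ge c\,\mE\exp\Big\{-sa_1K_1(Y_1'+n-n')-s\sum_{j\ge2}a_jK_j(Y'_j)\Big\}.
\]
Apply Lemma~\ref{lem:rev} to the right side, with the same $Q_j$ for $j\ge2$ and with $Q_1=Q(n'-m,0.9)$. The divergence of $Q_1$ is bounded by \eqref{eq:khj}, and its variance is at most $0.1(m+1)+1/4\le0.2m$. If $W-(n-n')\sim Q_1$, then $W$ has mean $\mu_1$, and
\[
2\mE K_1(W)=(1-1/n)\delta_1^2+\Var\,W-m(1-m/n)\le2\xi_1^2+2y_1^2-0.2m\le2\xi_1^2-0.1m .
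\]
Since $m\ge\frac34v_1$ and $u_1\le13\eta$, the bound \eqref{eq:EK} holds for this term too. This proves \eqref{eq:lap}.

\medskip\noindent\textbf{Part (iii): the acceptance probability.} Suppose first that $t<0$. Then $\mP_0(T>0)\le c_0$, and Lemma~\ref{lem:null} gives
\[
|t|/2\le\mE_0T_-\le(8/\Gamma+\Gamma\sqrt{2c_0})D\le\eta D/64
\]
for suitable $\Gamma$ and $c_0$. So $t+\eta D/16\ge\eta B/32$, and this is clear also for $t\ge0$.

We have $\sum_ja_j\xi_j^2\le4\eta^2B$ and $\sum_ja_jv_ju_j/8\ge\eta D/16$. Take $s=\sqrt\eta\,L/B$ and $Z=e^{s(t-T)}$. By \eqref{eq:lap},
\[
\log\mE_\pi Z\ge\big(\eta^{3/2}/32-4\eta^{5/2}-C\eta^2\big)L-C\ge\log2,
\]
provided that $\eta$, and then $c_0$, are small enough.

Next let $M=M(4s)$ and $\gamma=\min(1,L/M)$. Since $\|\delta\|_1+L\le r$, \eqref{eq:zs} shows that $\gamma z(4s)$ is feasible for $D(r)$. Hence
\[
\min(M,L)=\gamma M\le4sD\le4\sqrt\eta\,L<L,
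\]
so that $M\le4\sqrt\eta\,L$. Theorem~\ref{thm:exp} gives $\log\mE_\pi Z^2\le2st_++CM\le C\sqrt\eta\,L<L$. Finally, $Z<1$ when $T>t$, and so
\[
2\le\mE_\pi Z\le1+\{\mE_\pi Z^2\cdot\mP_\pi(T\le t)\}^{1/2}.
\]
It follows that $\mP_\pi(T\le t)>e^{-L}=\zeta$.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}
Lemma~\ref{lem:null} with $\Gamma=1$ and Markov's inequality give $t_\alpha\le10D(0)/\alpha$. Let $x$ be feasible for $\rho(t_\alpha)$, and put $r=\|x\|_1$ and $\gamma=\sqrt{\alpha/20}$. By \eqref{eq:scale},
\[
\gamma^2x^\top Ax\le\tfrac12D(0)+\tfrac12\gamma D(r)\le D(\gamma r).
\]
So $\gamma x$ is feasible for $\rho(0)$, and $\rho(0)\le\rho(t_\alpha)\le\rho(0)/\gamma$. Now apply Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:global}}
\textbf{Part (a).} We have $t^{\rm Ch}_\alpha\le n\sigma/\sqrt\alpha$, and $D(r)\le n\sigma\sqrt L$ by Lemma~\ref{lem:basic}(iii). Let $j_0$ be a bin of smallest weight. Every $x$ that is feasible for $\rho(t^{\rm Ch}_\alpha)$ satisfies
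\[
\|x\|_1\le2\sum_{j\ne j_0}|x_j|+d_L\le2\sqrt{H\,x^\top Ax}+d_L\le2\big\{n\kappa(\alpha^{-1/2}+\sqrt L)\big\}^{1/2}+\sqrt{dL}.
\]
Insert this in Theorem~\ref{thm:main}(a). Then use $V\le n$, and apply $\min(1,y^2)\le y$ to $y=L/n$ and $y=\sqrt{dL}/n$.

\medskip\noindent\textbf{Part (b).} For large $n$, all $v_j\ge1$. The unit vector proportional to $(a_jv_j)_j$ is then feasible in \eqref{eq:D}, so $D(0)\ge n\sigma/2$.

The greedy split divides the bins into two groups over which the sums of $a_j^{-1}$ are $H_1,H_2\ge H/2$. Put $x_j=1/(a_jH_1)$ on the first group and $x_j=-1/(a_jH_2)$ on the second. Then $\sum_jx_j=0$ and $\|x\|_1^2=4\ge H\,x^\top Ax$. Rescale $x$ so that $x^\top Ax=n\sigma/2$. Its entries are now $O(\sqrt n)$, so it is feasible in \eqref{eq:rho} for large $n$. Thus $\rho(t^{(n)})^2\ge n\kappa/2$, and Theorem~\ref{thm:main}(b) applies.\qed

\subsection{Proof of Corollary~\ref{cor:zel}}
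\textbf{Part (a).} Rescaling $A$ does not change the test, so take $a_j=1/\lambda_j$. Then $t^{\rm Ch}_\alpha\le\sqrt{d/\alpha}$ and $M(s)\le s^2d$. For $s\le1$,
\[
\delta_j^2\min(sa_j,1/\ell_j)\ge\frac{s\delta_j^2}{s+\lambda_j+|\delta_j|}\ge\frac s2\Big(\frac{\delta_j^2}{\lambda_j+|\delta_j|}-s\Big).
\]
For the last step, consider the cases $\lambda_j+|\delta_j|\ge s$ and $\lambda_j+|\delta_j|<s$. Also $nh^2(\pi,\pi_0)\le2\sum_j\delta_j^2/(\lambda_j+|\delta_j|)$. Theorem~\ref{thm:exp} and Markov's inequality now give
\[
\log\mP_\pi(T\le t^{\rm Ch}_\alpha)\le s\sqrt{d/\alpha}+Cs^2d-cs\,nh^2(\pi,\pi_0).
\]
Take $s=\min(1,\sqrt{L/d})$, for which $s^2d\le L$ and $L/s\le\sqrt{dL}+L$.

\medskip\noindent\textbf{Part (b).} Here we keep $a_j=1/\pi_{0,j}$. The greedy split gives a set $S$ with $1/4\le\pi_0(S)\le1/2$. Put
\[
r=\tfrac13\{n\min(d_L,n)\}^{1/2},\qquad x=\tfrac r2\{\pi_0(\cdot\mid S)-\pi_0(\cdot\mid S^c)\}.
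\]
Since $a_jv_j\ge n/2$, the choice $z_j=\min(d_L,r)/d$ shows that
\[
D(r)\ge\tfrac n2\min(d_L,r)\ge\tfrac32r^2\ge x^\top Ax .
\]
So $x$ is feasible and $\rho(t)\ge r$. The claim follows from Theorem~\ref{thm:main}(b), because $V\ge n/2$ and $d_L+L\ge\sqrt{dL}$.\qed

\subsection{Proof of Theorem~\ref{thm:local}}
Rescale the weights to $a_j=v_j^{-2/3}$, and put $R=L+\Psi$. By Corollary~\ref{cor:exact} and Proposition~\ref{prop:all}, it suffices to show that $\rho(0)\le CR$.

Let $\tau=L/R\le1$ and $b_j=\min\{1,(\tau/v_j)^{1/3}\}$, so that $v_j^2b_j^4\le\tau v_jb_j$. We claim that $\sum_jv_jb_j\le R$. Otherwise $\sum_jv_j\gamma b_j=R$ for some $\gamma<1$. Then $\sum_jv_j^2(\gamma b_j)^4\le\tau R=L$, which contradicts $R>\Psi$.

Let $J$ consist of the bins with $v_j>\tau$, together with the bin with $\pi_{0,j}>1/2$ if there is one. The claim gives
\[
\sum_{j\notin J}v_j\le R,\qquad S:=\sum_{j\in J}v_j^{2/3}\le\tau^{-1/3}(R+\tau)\le2R\tau^{-1/3}.
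\]
In \eqref{eq:D}, use the Cauchy--Schwarz inequality on $J$ and the bound $a_jv_j\le\tau^{1/3}$ outside $J$. This yields
\[
D(r)\le\sqrt{LS}+\tau^{1/3}(R+r)\le\tau^{1/3}(3R+r).
\]
Now let $x$ be feasible for $\rho(0)$, with $r=\|x\|_1$. Outside $J$ we have $(x_j)_-\le\lambda_j\le2v_j$. Since $\sum_jx_j\le0$,
\[
\frac r2\le\sum_j(x_j)_-\le2R+\sqrt{S\,x^\top Ax}\le2R+\sqrt{2R(3R+r)}.
\]
Hence $r\le CR$, as required.\qed

\end{document}
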